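\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coroll}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Ec}{\mathcal E}
\newcommand{\law}{\operatorname{law}}

\title{The price of inertia in annealed Langevin sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Overdamped annealed Langevin dynamics samples along any path of Wasserstein action $A$ to total variation accuracy $\varepsilon$ in time $O(A/\varepsilon^2)$. This holds in every dimension $d$, with the linear schedule, and with scores that are only $L^2$-accurate under the path. The recent underdamped guarantee of Nagler, Falk and Habring needs a schedule that flattens at the end, and it measures the score error along the sampler. We show that both restrictions reflect one obstruction and determine its size, for potentials with Hessians bounded by a constant and for deterministic schedules and frictions. With a small inverse-polynomial $L^2$ score error, the optimal worst-case time of underdamped annealing is $\tilde\Theta(Ad^{1/4}/\varepsilon)$, provided that $A\ge1$ and $d$ is large compared with $\varepsilon^{-4}$ and $\log^5A$. A single path and a single estimate defeat all schedules and frictions. At the standard friction and a constant step size, the exponential Euler scheme therefore needs $\tilde\Omega(d^{3/4})$ steps for fixed $A$ and small fixed $\varepsilon$, whereas $O(d^{1/2})$ suffice with exact scores. With exact scores, well-conditioned strongly convex potentials and the best friction, the worst-case squared error of the linear schedule at time $T\ge\max\{1,A\}$ has order $\min\{1,d^{1/5}(A/T)^{4/5}\}$. In this setting, convergence is dimension-free if and only if the schedule vanishes at least quadratically at the end.
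\end{abstract}

\section{Introduction}
We study sampling from a distribution $\pi_0$ on $\R^d$ that lies at the end of a path $\pi_\tau\propto e^{-\Psi_\tau}$, $\tau\in[0,1]$. Given a schedule $\tau(t)$, a friction $\gamma(t)$ and estimates $s_\tau\approx-\nabla\Psi_\tau$, annealed underdamped Langevin dynamics starts from $\pi_1\otimes\Nc(0,I)$, solves
\begin{equation}\label{eq:ud}
\dd X_t=V_t\,\dd t,\qquad
\dd V_t=\{-\gamma(t)V_t+s_{\tau(t)}(X_t)\}\,\dd t+\sqrt{2\gamma(t)}\,\dd W_t,
\tag{ANULD}
\end{equation}
and returns $X_T$. The difficulty of the path is measured by its action $\int_0^1|\pi'_\tau|^2\dd\tau$, where $|\pi'_\tau|$ is the metric derivative in the Wasserstein distance $W_2$. Throughout, the action is at most $A$, and units are chosen so that $\|\nabla^2\Psi_\tau\|\le2$.

\citet{NFH} gave the first quantitative analysis of \eqref{eq:ud}. With exact scores, they bound the backward Kullback--Leibler divergence by $O(A/T)$ for convex potentials and by $O(A/T^3)$ for well-conditioned strongly convex ones. Neither bound involves $d$.

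\paragraph{Two differences from the overdamped theory}
First, the schedule $\tau(t)=\chi(t/T)$ has to satisfy $|\dot\chi(u)|\lesssim(1-u)^2$ \citep[Assumption~3.2]{NFH}. This excludes the linear schedule, which is optimal in the overdamped bound of \citet{GTC}. Second, the score error is averaged along the exact-score sampler \citep[Assumption~5.1 and the proof of Lemma~5.1]{NFH}. Score matching controls the error under $\pi_\tau$, and the overdamped theory needs nothing more \citep{CAD}. We ask whether a better proof could remove these differences.

\paragraph{Why inertia can hurt}
Add a ripple of wavelength $\ell$ and height $\ell^2$ to every coordinate of a quadratic potential. The Hessian stays bounded. The distribution changes substantially as soon as $d\ell^4\gtrsim1$, yet at this threshold it moves only by about $\ell$ in $W_2$. A path of action $A$ can therefore create the ripple within a fraction $\ell^2/A$ of its parameter range. A diffusing particle crosses one wavelength in time $\ell^2$, so it keeps up if $T\gtrsim A$. A particle with thermal velocity needs time $\ell$, whatever the friction. It keeps up only if $T\gtrsim A/\ell\approx Ad^{1/4}$.

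\paragraph{Contributions.}
We turn this observation into lower bounds and prove upper bounds that match them.

\begin{theorem}[exact scores, informal, see Theorem~\ref{thm:exact} and Corollary~\ref{cor:power}]
Let $\tau(t)=(1-t/T)^p$ and $T^p\ge\max\{1,A\}$. On well-conditioned strongly convex paths and with the best friction, the worst-case squared total variation error has order
\[
A/T^p\quad\text{if }p\ge2,\qquad
\min\Big\{1,\ d^{\frac{2-p}{6-p}}\,(A/T^p)^{\frac4{6-p}}\Big\}\quad\text{if }1\le p<2.
\]
\end{theorem}

The assumption of \citet{NFH} corresponds to $p\ge3$. It can thus be relaxed to $p\ge2$ and no further, and their rate $A/T^3$ for $p=3$ is sharp. For the linear schedule the worst-case rate is $T^{-4/5}$ even when $d=1$.

With exact scores, one avoids this loss by slowing down at the end. With learned scores no schedule avoids it.

\begin{theorem}[learned scores, informal, see Theorems~\ref{thm:lower} and~\ref{thm:upper}]
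Let $A\ge1$, $\varepsilon\le1/8$ and $0<\eta\le c\,\varepsilon^{5/2}A^{-1/2}$, and let $d\ge\max\{\varepsilon^{-4},C\log^5(dA/(\varepsilon\eta))\}$. Consider smooth, possibly non-convex paths and estimates with $L^2(\pi_\tau)$ error at most $\eta$. With the best deterministic schedule and friction, the worst-case time to reach accuracy $\varepsilon$ in total variation is
\[
T=\tilde\Theta\big(A\,d^{1/4}/\varepsilon\big).
\]
\end{theorem}

The lower bound holds even if the schedule and friction are chosen with full knowledge of the instance. If the schedule is fixed first, time $\tilde\Omega(Ad^{1/4})$ is already necessary for strongly convex potentials of condition number three. Both statements carry over to the exponential Euler scheme.

\paragraph{Organization of the Article}
Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:not} fixes the setting. Sections~\ref{sec:cont} and~\ref{sec:disc} state the results in continuous and discrete time. Section~\ref{sec:concl} lists what remains open. The proofs are in the appendices.

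\section{Related Work}\label{sec:rel}
\paragraph{Annealing and the action}
\citet{GTC} introduced the comparison with a reference process that follows the path exactly, and \citet{CAD} applied it to diffusion paths with learned scores. \citet{NFH} made it work for degenerate noise by adding an auxiliary process, following the shifted Girsanov arguments of \citet{ATW} and \citet{ACZ}. Our upper bounds use their reference process and the same idea of an auxiliary process. Related Harnack inequalities without convexity are studied by \citet{HN}.

\paragraph{Langevin dynamics with inexact scores}
\citet{CCSW} showed that an $L^2$-accurate score can trap non-annealed overdamped dynamics in a region of negligible target mass. \citet{AY} give a kinetic version. We borrow the idea of such a trap. In our setting, however, the process starts at equilibrium, and overdamped annealing with the same estimate succeeds. On the positive side, the underdamped corrector of \citet{CCLLLS} tolerates $L^2$ errors under a Lipschitz bound on the estimate. Our upper bound does not depend on such a constant.

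\paragraph{Oscillatory potentials}
Ripples of wavelength about $d^{-1/4}$ were used by \citet{CLACLR} to bound the step size of the Metropolis-adjusted Langevin algorithm. \citet{CCLZ} use oscillatory targets to bound the bias of Heun's method from below. In those works the ripple obstructs a discretization. Here it obstructs the continuous dynamics.

\paragraph{Position of this article}
We know of no earlier published lower bound for \eqref{eq:ud} in terms of the action, and of no earlier guarantee for it under $L^2(\pi_\tau)$ score accuracy alone. Our examples do not contradict \citet{NFH}. They show that the two hypotheses discussed above cannot be replaced by their overdamped counterparts.

\section{Notation and Assumptions}\label{sec:not}
\paragraph{Notation}
We write $Z=(X,V)$, $\mu(f)=\int f\dd\mu$ and $\Nc=\Nc(0,I)$, and $\varphi$ is the standard normal density on $\R$. The constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ are universal unless stated otherwise. A tilde hides powers of $\log(dA/(\varepsilon\eta))$. The length of the path over $[a,b]$ is $\int_a^b|\pi'_\tau|\dd\tau$, and
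\begin{equation}\label{eq:len}
W_2^2(\pi_a,\pi_b)\le\Big(\int_a^b|\pi'_\tau|\dd\tau\Big)^2\le(b-a)\int_a^b|\pi'_\tau|^2\dd\tau .
\end{equation}

\begin{assumption}[Paths]
The class $\Pc_d(A)$ consists of the $W_2$-absolutely continuous paths of action at most $A$ for which $\Psi_\tau\in C^2(\R^d)$, $\nabla\Psi_\tau(x)$ is jointly continuous, and $-2I\preceq\nabla^2\Psi_\tau\preceq2I$. In the subclass $\Pc_d^+(A)$ we also have $\nabla^2\Psi_\tau\succeq\frac12I$.
\end{assumption}

For $L$-smooth potentials, rescale space and time by $\sqrt{L/2}$. This replaces $A$ by $LA/2$ and $T$ by $\sqrt{L/2}\,T$. The friction $2\sqrt L$ of \citet{NFH} becomes $2\sqrt2$.

\begin{assumption}[Schedule and friction]
The schedule $\tau:[0,T]\to[0,1]$ is deterministic and non-increasing. The friction is deterministic, piecewise continuous, and bounded away from $0$ and $\infty$ by arbitrary constants. The initial law is $\pi_1\otimes\Nc$.
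\end{assumption}

\begin{assumption}[Scores]
An estimate $s_\tau(x)$ is measurable, bounded at $x=0$, and Lipschitz in $x$ uniformly in $\tau$, with arbitrary constants. It is called $\eta$-accurate if $\pi_\tau(|s_\tau+\nabla\Psi_\tau|^2)\le\eta^2$ for all $\tau$.
\end{assumption}

We use three known facts.
\begin{itemize}
\item[(G)] If a progressively measurable control $u_t\dd t$ is added to the velocity equation of \eqref{eq:ud} or of its exponential Euler discretization, then the divergence of the controlled path law from the uncontrolled one, with the same initial law, is at most $\E\int|u_t|^2/(4\gamma(t))\,\dd t$. We call this quantity the \emph{cost} of the control. This is the entropy form of Girsanov's theorem \citep[Proposition~1]{Leh}.
\item[(H)] If $0\le f\le1$, then $\mu(f)\le2\nu(f)+2\min\{\KL(\mu|\nu),\KL(\nu|\mu)\}$. Indeed, $\sqrt{\mu(f)}\le\sqrt{\nu(f)}+\|\sqrt{\dd\mu}-\sqrt{\dd\nu}\|_2$, and the square of the last term is at most either divergence.
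\item[(T)] $\TV(\mu^{\otimes d},\nu^{\otimes d})\gtrsim\min\{1,\sqrt d\,\TV(\mu,\nu)\}$ \citep{Kon}.
\end{itemize}

\section{Continuous Time Analysis}\label{sec:cont}
\subsection{Warmup: the overdamped benchmark}
For an absolutely continuous schedule, the curve $t\mapsto\pi_{\tau(t)}$ solves the continuity equation with a field $b_t$ such that $\|b_t\|_{L^2(\pi_{\tau(t)})}=|\dot\tau(t)|\,|\pi'_{\tau(t)}|$. Conversely, the norm of any field that generates the curve bounds its speed \citep[Theorem~8.3.1]{AGS}. The overdamped diffusion with drift $b_t-\nabla\Psi_{\tau(t)}$ has marginals $\pi_{\tau(t)}$. Compare it with $\dd X_t=s_{\tau(t)}(X_t)\dd t+\sqrt2\,\dd W_t$, as in \citet{GTC} and \citet{CAD}. For the linear schedule and an $\eta$-accurate estimate, Girsanov's theorem gives
\begin{equation}\label{eq:od}
\KL(\pi_0|\law X_T)\le\frac{A}{2T}+\frac{T\eta^2}2 .
\end{equation}
Time $A/\varepsilon^2$ is therefore enough whenever $\eta\le\varepsilon^2A^{-1/2}$.

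\subsection{Ripples and the auxiliary process}
The lower bounds are built from the densities
\[
\nu_\theta(y)=\varphi(y)\Big(1+\frac{\theta\ell^2}4\sin\frac y\ell\Big),\qquad\theta\in[0,1],\quad\ell\in(0,1].
\]
Their scores are $-y+F_\theta(y)$, where $F_\theta=(\log(\nu_\theta/\varphi))'$.

\begin{lemma}[Ripples]\label{lem:ripple}
We have $|F_\theta|\le\theta\ell/3$, $|F_\theta'|\le1/2$ and $\nu_\theta(\sin(\cdot/\ell))\ge\theta\ell^2/10$. The curve $\theta\mapsto\nu_\theta$ is generated by a velocity field bounded by $\ell^3$.
\end{lemma}

\begin{lemma}[Slow response]\label{lem:resp}
Let $(Y_t,V_t)$ solve \eqref{eq:ud} in dimension one with force $-y+f_t(y)$ and initial law $\Nc(0,I_2)$. Assume that $f_t$ and $g$ are smooth in $y$ and bounded together with their derivatives. Then, for every friction,
\[
|\E g(Y_t)-\varphi(g)|\le\|g\|_\infty\int_0^t\|f_r\|_\infty\dd r .
\]
\end{lemma}

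The upper bounds use the reference process of \citet{NFH},
\begin{equation}\label{eq:ref}
\dd\hat X_t=\hat V_t\dd t+\dd B_t,\qquad
\dd\hat V_t=\{-\gamma\hat V_t-\nabla\Psi_{\tau(t)}(\hat X_t)\}\dd t+\sqrt{2\gamma}\,\dd W_t,
\tag{REF}
\end{equation}
which has law $\pi_{\tau(t)}\otimes\Nc$ at time $t$. For an absolutely continuous schedule, $\dd B_t=b_t(\hat X_t)\dd t$. These laws solve the associated Fokker--Planck equation and the coefficients are integrable against them. The superposition principle then provides a weak solution with these marginals \citep[Theorem~2.5]{Tre}. For a piecewise constant schedule, $B$ is constant between the jumps of $\tau$, and at each jump $\hat X$ is moved by the optimal transport map. In both cases $\|B_t-B_r\|_{L^2}$ is at most the length of the path traversed between times $r$ and $t$.

By an \emph{auxiliary process} $Z^a$ we mean a controlled solution of \eqref{eq:ud} with exact scores, driven by the Brownian motion of \eqref{eq:ref} and started at the same point.

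\begin{lemma}[Catching up]\label{lem:catch}
Consider a window $[t_0,t_0+H]$ with $H\le1$ on which $1\le\gamma H\le3$. Let $(D^x,D^v)=\hat Z_{t_0}-Z^a_{t_0}$. There is a control such that $\hat Z-Z^a=(B_{t_0+H}-B_{t_0},0)$ at the end of the window, with cost
\[
\lesssim H^{-2}\E|D^x|^2+\E|D^v|^2+H^2\sup_{t\in[t_0,t_0+H]}\E|B_t-B_{t_0}|^2 .
\]
\end{lemma}

This cost blows up on short windows. The next two lemmas let us stop at a scale of about $d^{-1/4}$. In both, $\pi\propto e^{-\Psi}$ and $\tilde\pi\propto e^{-\tilde\Psi}$ have finite second moments, $\|\nabla^2\Psi\|,\|\nabla^2\tilde\Psi\|\le2$, and $W=W_2(\pi,\tilde\pi)$.

\begin{lemma}[Scores of nearby measures]\label{lem:fisher}
For every $\ell\in(0,1]$, we have $\pi(|\nabla\tilde\Psi-\nabla\Psi|^2)\lesssim d\ell^2+W^2/\ell^4$.
\end{lemma}

\begin{lemma}[Rare events of nearby measures]\label{lem:dom}
Let $\Lambda\ge1$ and $\ell^{-2}=16\sqrt{\Lambda(d+\Lambda)}$. For every measurable $g:\R^d\to[0,1]$,
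\[
\pi(g)\lesssim\tilde\pi(g)+W^2/\ell^2+e^{-\Lambda}.
\]
\end{lemma}

Up to the negligible last term, the error in Lemma~\ref{lem:dom} is quadratic in $W$. Its sum along a path is therefore controlled by the action.

\subsection{Exact scores}
Let $T\ge1$. Put $\sigma(r)=\tau(T-r)$, with $\sigma(r)=1$ for $r>T$, and define
\[
\Ec=A\sigma(1)+\sup_{0<r\le1}\min\Big\{dr^4,\ \frac{A\sigma(r)}{r^2}\Big\}.
\]

\begin{theorem}[Error of a general schedule]\label{thm:exact}
Let the scores be exact, and let $\tau$ be absolutely continuous and strictly decreasing from $1$ to $0$.
\begin{enumerate}
\item[(a)] There is a path in $\Pc_d^+(A)$ such that, for every friction, $\TV^2(\pi_0,\law X_T)\gtrsim\min\{1,\Ec\}$.
\item[(b)] Let $\ell$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $d\ell^4\le\Ec$, and let $\gamma(t)=3/\min\{1,\max\{T-t,\ell\}\}$. Then
\[
\KL(\pi_0\otimes\Nc\,|\law Z_T)\lesssim\Ec+
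\begin{cases}
A\sup_{r\ge1}e^{-cr}\sigma(r)&\text{on }\Pc_d^+(A),\\
A\sup_{t\le T-1}\big(\tau(t)-\tau(t+1)\big)&\text{on }\Pc_d(A).
\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{coroll}[Sharp rates]\label{cor:power}
Consider exact scores, the best friction and the worst path in $\Pc_d^+(A)$.
\begin{enumerate}
\item[(a)] Let $\tau(t)=(1-t/T)^p$ with $p\ge1$ and $a=A/T^p\le1$. The squared total variation error and the backward divergence, truncated at one, both have order $a$ if $p\ge2$. They have order $\min\{1,d(a/d)^{4/(6-p)}\}$ if $p<2$. The constants depend only on $p$.
\item[(b)] Let $\tau(t)=\chi(t/T)$ be as in Theorem~\ref{thm:exact}. The error tends to zero as $T\to\infty$, uniformly in $d$, if and only if $\chi(u)/(1-u)^2$ is bounded.
\end{enumerate}
\end{coroll}

The hard path in Theorem~\ref{thm:exact}(a) depends on the schedule. The loss also occurs on a variance preserving path, the main example of \citet{NFH}, that depends only on $d$.

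\begin{example}[Variance preserving path]\label{ex:vp}
Let $\ell=d^{-1/4}$. Let $X$ have independent coordinates with density $\varphi(y)\big(1+\frac{\ell^2}8(\cos(y/\ell)-e^{-1/(2\ell^2)})\big)$, and let $\pi_\tau=\law(\sqrt{1-\tau}\,X+\sqrt\tau\,\xi)$ with $\xi\sim\Nc$ independent of $X$. This path lies in $\Pc_d^+(C)$. With exact scores, the linear schedule and any friction, $\TV(\pi_0,\law X_T)\ge c$ for all $T\le cd^{1/4}$.
\end{example}

\subsection{Learned scores}
\begin{theorem}[Lower bound]\label{thm:lower}
Let $A\ge1$, $\varepsilon\in(0,\frac18]$, $\Lambda\ge\log(dA/\varepsilon^2)$ and $d\ge C\Lambda^5$.
\begin{enumerate}
\item[(a)] There are a path in $\Pc_d(A)$ and an $e^{-\Lambda}$-accurate estimate such that, for every schedule and friction,
\[
T\le\frac{cAd^{1/4}}{\varepsilon\Lambda^{5/4}}\quad\Longrightarrow\quad\TV(\pi_0,\law X_T)>\varepsilon .
\]
\item[(b)] For every schedule with $T\le cAd^{1/4}\Lambda^{-5/4}$, there are a path in $\Pc_d^+(A)$ and an $e^{-\Lambda}$-accurate estimate such that, for every friction, $\TV(\pi_0,\law X_T)\ge1-2e^{-\Lambda}$.
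\end{enumerate}
In both parts $\pi_1$ is Gaussian and the estimate is a smooth gradient field. In (a), the negative part of $\nabla^2\Psi_\tau$ can be made arbitrarily small.
\end{theorem}

The estimate agrees with the true score on almost all of the mass of $\pi_\tau$. At points that have failed to adapt to a ripple, it returns the score from before the ripple appeared. A particle that falls behind once therefore stays behind.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $A\ge1$ and $\varepsilon\in(0,1)$. There are a piecewise constant schedule and friction, depending only on $(d,A,\varepsilon)$, with
\[
T\lesssim\frac A{\varepsilon^2}+\frac{Ad^{1/4}}{\varepsilon}\sqrt{\log\frac{2dA}\varepsilon},
\]
such that $\TV(\pi_0,\law X_T)\le\varepsilon$ for every path in $\Pc_d(A)$ and every $\eta$-accurate estimate with $\eta\le c\,\varepsilon^{5/2}A^{-1/2}$.
\end{theorem}

\begin{remark}
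Take $\Lambda=\log(dA/(\varepsilon^2\eta))$ in Theorem~\ref{thm:lower}(a). For $d\ge\varepsilon^{-4}$, the two theorems then match up to logarithms. The factor $d^{1/4}$ arises only when inertia and score error occur together. Time $O(A/\varepsilon^2)$ suffices without inertia, by \eqref{eq:od}. It also suffices without score error, by Theorem~\ref{thm:exact}(b) with $\tau(t)=(1-t/T)^2$.
\end{remark}

\section{Discrete Time Analysis}\label{sec:disc}
Let $0=t_0<\dots<t_N=T$ be a deterministic grid with steps $h_k=t_{k+1}-t_k$. The exponential Euler scheme takes $\tau$ and $\gamma$ constant on each $[t_k,t_{k+1})$ and replaces the force in \eqref{eq:ud} by $s_{\tau(t_k)}(X_{t_k})$.

\begin{lemma}[Slow response of the scheme]\label{lem:disc}
Run the scheme in dimension one from $\Nc(0,I_2)$ with forces $-y+f_k(y)$, where $|f_k|\le\ell\le1$ and $|f_k'|\le1$. Suppose that the steps with $f_k\not\equiv0$ have total duration $r\le\ell/4$. Then $|\E\sin(Y_{t_k}/\ell)|\lesssim\ell r$ for every $k$.
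\end{lemma}

\begin{coroll}[Complexity]\label{cor:disc}
Theorem~\ref{thm:lower} also holds for the scheme, with arbitrary step sizes and $N\le e^\Lambda$. Moreover, let $A,\varepsilon,\Lambda,d$ be as in that theorem with $\varepsilon\le c$, and use friction $2\sqrt2$ and a constant step size. Then accuracy $\varepsilon$ for all paths in $\Pc_d(A)$ and all $e^{-\Lambda}$-accurate estimates requires
\[
N\gtrsim\frac{Ad^{3/4}}{\varepsilon^2\Lambda^{5/4}},
\]
whatever the schedule. With exact scores, $N\lesssim A^{3/2}d^{1/2}\varepsilon^{-4}$ steps suffice for a suitable schedule.
\end{coroll}

\section{Conclusion, limitations and future work}\label{sec:concl}
A bound on the action allows a smooth path to change at length scales that thermal velocities cross too slowly. With exact scores, this forces the schedule to vanish quadratically at the end. With $L^2$-accurate scores, it forces a factor $d^{1/4}$ in the running time, and up to logarithms no larger power of $d$ is needed.

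\paragraph{Limitations}
All results are worst-case statements for deterministic schedules and frictions. The matching upper bounds hold in continuous time, and they raise the friction above $2\sqrt L$ on short intervals. The comparison with \eqref{eq:od} concerns simulated time, and we make no claim about the number of steps of an overdamped scheme. The hard estimates have Lipschitz constants that grow with $d$.

\paragraph{Future work}
We do not know whether the upper bounds remain true at the constant friction $2\sqrt L$, or whether the exponent $3/4$ in Corollary~\ref{cor:disc} is attained. It is also open whether convexity removes the factor $d^{1/4}$ when the schedule may depend on the path.

\appendix
\section{Proofs of the main results}
\subsection{Continuous time}
\subsubsection{Proof of Theorem~\ref{thm:exact}}
\begin{proof}[Proof of (a)]
Fix $r\le1/10$ and put $\ell=10r$. Let
\[
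\pi_\tau=\nu_{\theta(\tau)}^{\otimes d},\qquad
\theta(\tau)=\theta_*\Big(1-\frac\tau{\sigma(r)}\Big)_+,\qquad
\theta_*^2=\min\Big\{1,\frac{A\sigma(r)}{d\ell^6}\Big\}.
\]
By Lemma~\ref{lem:ripple}, the Hessians lie between $\frac12I$ and $\frac32I$, and the action is at most $d\ell^6\theta_*^2/\sigma(r)\le A$. The coordinates of the sampler are independent, and the ripple acts only after time $T-r$. By Lemma~\ref{lem:resp}, each coordinate $Y$ of $X_T$ satisfies $\E\sin(Y/\ell)\le r\theta_*\ell/3=\theta_*\ell^2/30$. Under the target this mean is at least $\theta_*\ell^2/10$. Hence (T) gives
\[
\TV^2(\pi_0,\law X_T)\gtrsim\min\{1,d\theta_*^2\ell^4\}\gtrsim\min\{1,dr^4,A\sigma(r)/r^2\}.
\]

The terms of $\Ec$ with $r>1/10$ are at most $100A\sigma(1)$, so it remains to obtain $A\sigma(1)$. Let $\pi_\tau=\Nc(D(1-\tau/\sigma(1))_+e_1,I)$ with $D^2=A\sigma(1)$. This path has action $A$. The sampler is Gaussian with identity covariance. The mean $m$ of its first coordinate vanishes until time $T-1$, and afterwards $|\ddot m+\gamma\dot m+m|\le D$. Thus $(m^2+\dot m^2)^{1/2}$ grows at rate at most $D$, which gives $|m(T)|\le D/2$. The total variation error is $\gtrsim\min\{1,D\}$.
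\end{proof}

\begin{proof}[Proof of (b)]
Divide $[0,T-1]$ into unit windows, of which the first may be shorter. Divide $[T-1,T-\ell]$ into the windows $[T-r,T-r/2]$ with $r=1,\frac12,\dots,2\ell$. The last window is $[T-\ell,T]$.

We modify the reference process on the last window. At time $T-\ell$ we transport $\hat X$ optimally to $\pi_0$, and from then on we use the potential $\Psi_0$ and keep $B$ constant. Apply Lemma~\ref{lem:catch} on every window. If the first window is short, its conclusion still holds with cost $\lesssim\sup_t\E|B_t-B_0|^2$, because $D^x=D^v=0$ there. On the last window we add $(\nabla\Psi_{\tau(t)}-\nabla\Psi_0)(\hat X_t)$ to the control, to account for the modified potential. Then $Z_T^a=\hat Z_T\sim\pi_0\otimes\Nc$. By (G), the divergence is at most the total cost.

By Lemma~\ref{lem:fisher} and \eqref{eq:len}, the added term and the final transport cost $\lesssim d\ell^4+A\sigma(\ell)/\ell^2$. The increment of $B$ over any earlier window enters the cost of that window and of the next, which is at least half as long. Let $A_w$ be the part of the action traversed in window $w$, so that $\sum_wA_w\le A$. By \eqref{eq:len}, the window $[T-r,T-r/2]$ contributes $\lesssim A_w\sigma(r)/r^2$. A window in $[0,T-1]$ contributes $\lesssim A_w\sup_t(\tau(t)-\tau(t+1))$.

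For dyadic $r\in(\ell,1]$ we have $dr^4>\Ec$, and hence $A\sigma(r)/r^2\le\Ec$ by the definition of $\Ec$. Since $\sigma$ is monotone and $A\sigma(1)\le\Ec$, also $A\sigma(\ell)/\ell^2\le4\Ec$. Together with $d\ell^4\le\Ec$, this proves the bound on $\Pc_d(A)$.

On $\Pc_d^+(A)$ we use no control before time $T-1$, where $\gamma=3$. Let $(D^x,D^v)=\hat Z-Z^a$ and $Q=|D^x|^2+|D^x+\frac23D^v|^2$. The difference of the two gradients is $HD^x$ for a symmetric matrix $\frac12I\preceq H\preceq2I$. Apart from the contribution of $b_t$, the derivative of $Q$ is
\[
-\tfrac43\big(|D^v|^2+D^x\cdot HD^x+\tfrac23D^v\cdot HD^x\big)\le-\tfrac23\big(|D^v|^2+D^x\cdot HD^x\big)\le-2cQ .
\]
Therefore $\frac{\dd}{\dd t}\sqrt Q\le-c\sqrt Q+\sqrt2\,|b_t(\hat X_t)|$. By Minkowski's inequality and \eqref{eq:len},
\[
\E Q_{T-1}\lesssim\Big(\sum_{k\ge1}e^{-ck}\sqrt{A\sigma(k+1)}\Big)^2\lesssim A\sup_{r\ge1}e^{-cr}\sigma(r).
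\]
We treat $[T-1,T]$ as before.
\end{proof}

\subsubsection{Proofs of Corollary~\ref{cor:power} and Example~\ref{ex:vp}}
\begin{proof}[Proof of Corollary~\ref{cor:power}]
For (a), we have $A\sigma(r)\le ar^p$, with equality for $r\le1$. The additional term in Theorem~\ref{thm:exact}(b) is thus $O_p(a)$. If $p\ge2$, then $\Ec\asymp a$. If $p<2$, the supremum of $\min\{dr^4,ar^{p-2}\}$ is attained at $r=(a/d)^{1/(6-p)}\le1$ and is at least $a$. Pinsker's inequality connects the two parts of the theorem.

For (b), if $\chi(u)\le\alpha(1-u)^2$, then the upper bound is $O(\alpha A/T^2)$. If there is no such $\alpha$, then $\sigma(r)/r^2$ is unbounded near $0$ for every $T$. In that case $\Ec\to\infty$ as $d\to\infty$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:vp}]
By Mehler's formula, a coordinate of $\pi_\tau$ has density
\[
\varphi(y)\Big(1+\tfrac{\ell^2}8\big(e^{-\tau/(2\ell^2)}\cos(\sqrt{1-\tau}\,y/\ell)-e^{-1/(2\ell^2)}\big)\Big).
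\]
Its score is $-y+f_\tau(y)$, with $|f_\tau'|\le\frac12$ and $|f_\tau(y)|\lesssim e^{-\tau/(2\ell^2)}\min\{\ell,(1-\tau)|y|\}$. The path is generated by the field $-f_\tau/(2(1-\tau))$ in each coordinate. Splitting at $\tau=\frac12$ bounds the action by $Cd(\ell^4+e^{-1/(2\ell^2)})\lesssim1$.

Let $g=\cos(\cdot/\ell)$. Under the target, the mean of $g$ exceeds $\varphi(g)$ by $\frac{\ell^2}8\operatorname{Var}_\varphi(g)\gtrsim\ell^2$. By Lemma~\ref{lem:resp}, under the sampler it exceeds $\varphi(g)$ by at most $T\int_0^1\|f_\tau\|_\infty\dd\tau\lesssim T\ell^3$. For $T\le c/\ell$, the claim follows from (T) and $\sqrt d\,\ell^2=1$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}[Proof of (a)]
Write $x=(x_0,y)\in\R\times\R^n$ with $n=d-1$. For a large constant $C_1$, set
\[
M=C_1\Lambda,\qquad\ell=(M/n)^{1/4},\qquad K=\Big\lfloor\frac A{24\varepsilon M\ell^2}\Big\rfloor,\qquad S(y)=\sum_{i=1}^n\sin\frac{y_i}\ell .
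\]
The assumption $d\ge C\Lambda^5$ ensures that $\ell\le1$ and $K\ge1$. We prove failure for all $T\le T_0:=c_1K\ell/2$, where $c_1$ is a small constant. This is enough, since $T_0\gtrsim Ad^{1/4}/(\varepsilon\Lambda^{5/4})$.

\emph{Step 1: the path.} The coordinate $x_0$ marks $K$ groups of particles, and the ripple is switched on in one group after another. Choose smooth functions $\beta_1,\dots,\beta_K:\R\to[0,1]$ with disjoint compact supports, each of standard Gaussian mass at most $6\varepsilon/K$. Choose them so that $\beta_k=1$ on an open interval $I_k$ of mass $3\varepsilon/K$. Let $\vartheta$ be smooth, with $\vartheta=0$ on $(-\infty,0]$, $\vartheta=1$ on $[1,\infty)$ and $0\le\vartheta'\le2$. For a large number $R$, define
\[
\theta_\tau(x_0)=\sum_{k=1}^K\vartheta(k-K\tau)\,\beta_k(x_0/R),\qquad
\pi_\tau(x)=\frac1R\varphi\Big(\frac{x_0}R\Big)\prod_{i=1}^n\nu_{\theta_\tau(x_0)}(y_i).
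\]
The $y$-block of $\nabla^2\Psi_\tau$ lies between $\frac12I$ and $\frac32I$. The remaining entries tend to zero uniformly as $R\to\infty$.

The law of $x_0$ does not depend on $\tau$, so the path is generated by a field that moves only $y$. In the \emph{slot} $\tau\in(\frac{k-1}K,\frac kK)$, only the $k$-th term of $\theta_\tau$ changes. By Lemma~\ref{lem:ripple}, the action is at most
\[
(2K)^2\cdot n\ell^6\cdot6\varepsilon/K=24\varepsilon KM\ell^2\le A .
\]

\emph{Step 2: the estimate.} Let $U_\tau=\log(\pi_\tau/\pi_1)$ and $\omega(\theta)=\vartheta(2\theta-1)$. Let $\kappa(y)=\vartheta(2-60S(y)/(n\ell^2))$, so that $\kappa=1$ where $S\le n\ell^2/60$ and $\kappa=0$ where $S\ge n\ell^2/30$. Define
\[
s_\tau=\nabla\log\pi_1+\nabla\big[(1-\omega(\theta_\tau)\kappa)\,U_\tau\big].
\]
This is a smooth gradient field with bounded Jacobian. Its error is $-\nabla[\omega(\theta_\tau)\kappa U_\tau]$. We have $|U_\tau|\le n\ell^2$, $|\nabla_yU_\tau|\le\sqrt n\,\ell$ and $|\nabla S|\le\sqrt n/\ell$, and the $x_0$-derivative tends to zero uniformly as $R\to\infty$. For large $R$, the error is therefore bounded by $C\sqrt n/\ell$.

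The error vanishes unless $\theta_\tau(x_0)\ge\frac12$ and $S\le n\ell^2/30$. Given $x_0$ with $\theta_\tau(x_0)\ge\frac12$, the mean of $S$ is at least $n\ell^2/20$. Hoeffding's inequality gives
\begin{equation}\label{eq:rare}
\pi_\tau\big(\theta_\tau\ge\tfrac12,\ S\le n\ell^2/30\big)\le e^{-cn\ell^4}=e^{-cM}.
\end{equation}
The squared $L^2(\pi_\tau)$ error is thus at most $Cd^{3/2}e^{-cM}$. This is at most $e^{-2\Lambda}$ for large $C_1$.

\emph{Step 3: a comparison process.} Fix a schedule and a friction with $T\le T_0$. Let $r_k$ be the time spent in slot $k$. Since $\sum_kr_k\le T$, at least half of the indices satisfy $r_k\le c_1\ell$. Call these indices \emph{fast}.

On the open set $O_k=\{x_0/R\in I_k,\ S(y)<n\ell^2/60\}$, the components of $s_{\tau(t)}$ are $-x_0/R^2$ and $-y_i+f_t(y_i)$, where
\[
f_t=(1-\omega(\theta))F_\theta,\qquad\theta=\vartheta(k-K\tau(t)).
\]
Note that $f_t=0$ both before and after slot $k$. Let $(\bar X^0,\bar Y)$ be the position of the process that uses these forces everywhere, with the same initial condition and noise as the sampler. Its coordinates are independent. By pathwise uniqueness, it coincides with the sampler as long as it stays in $O_k$.

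\emph{Step 4: the comparison process stays in $O_k$.} Let $k$ be fast and $S_t=S(\bar Y_t)$. For small $c_1$, Lemma~\ref{lem:resp} gives $\E S_t\le n\ell^2/240$ for all $t$. By Hoeffding's inequality,
\begin{equation}\label{eq:fixed}
\mathbb P(S_t\ge n\ell^2/120)\le e^{-cM}\qquad\text{for all }t\le T.
\end{equation}
The linear part of the dynamics does not increase $y^2+v^2$. Each velocity coordinate of $\bar Y$ therefore differs from a standard Gaussian by at most $\int\|f_t\|_\infty\dd t\le1$. Consequently $\|\dot S_t\|_{L^2}\le2n/\ell$.

Let $\psi:\R\to[0,1]$ increase linearly from $0$ to $1$ on $[n\ell^2/120,n\ell^2/60]$ and be constant on either side. Then $\sup_t\psi(S_t)\le\psi(S_0)+\int_0^T|\psi'(S_t)\dot S_t|\dd t$. By \eqref{eq:fixed} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sup}
\mathbb P\Big(\sup_{t\le T}S_t\ge n\ell^2/60\Big)\le C(1+T\ell^{-3})e^{-cM/2}\le e^{-\Lambda}.
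\end{equation}
The last step holds for large $C_1$, because $T\ell^{-3}\le An/\varepsilon\le e^\Lambda$.

Next, let $V^\circ_t$ be the velocity that the coordinate $x_0$ would have without any force. It is standard Gaussian for each $t$, and
\[
\sup_{t\le T}|\bar X^0_t-\bar X^0_0|\le\int_0^T|V_t^\circ|\dd t+\frac{T^2}{R^2}\sup_{t\le T}|\bar X_t^0| .
\]
Hence $\sup_t|\bar X^0_t-\bar X^0_0|/R\to0$ in probability as $R\to\infty$, uniformly over all frictions and all $T\le T_0$. Fix $R$ so large that, with probability at least $1-\varepsilon/8$, the process $\bar X^0/R$ does not leave an interval $I_k$ in which it starts.

\emph{Step 5: conclusion.} Let $O=\bigcup_kO_k$. With probability at least $3\varepsilon/2$, the variable $\bar X_0^0/R$ lies in $I_k$ for a fast $k$. Since $e^{-\Lambda}\le\varepsilon/8$, Step~4 gives
\[
\mathbb P(X_T\in O)\ge\tfrac32\varepsilon-\tfrac18\varepsilon-\tfrac18\varepsilon .
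\]
On $O$ we have $\theta_0=1$, so $\pi_0(O)\le e^{-\Lambda}\le\varepsilon/8$ by \eqref{eq:rare}. The total variation distance is at least $9\varepsilon/8$.
\end{proof}

\begin{proof}[Proof of (b)]
Drop the coordinate $x_0$, and take $n=d$ and $K=\lfloor A/(4M\ell^2)\rfloor$. If $T\le c_1K\ell$, the given schedule has a fast slot $k$. Let $\theta_\tau=\vartheta(k-K\tau)$ and $\pi_\tau=\nu_{\theta_\tau}^{\otimes d}$. The Hessians lie between $\frac12I$ and $\frac32I$, and the action is at most $4Kd\ell^6\le A$. Use the estimate of Step~2. By \eqref{eq:sup}, the set $\{S<d\ell^2/60\}$ has probability at least $1-e^{-\Lambda}$ under $\law X_T$. By \eqref{eq:rare}, it has probability at most $e^{-\Lambda}$ under $\pi_0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
For large constants $C_2$ and $C_3$, put $J=\lceil C_2A/\varepsilon^2\rceil$ and $\Lambda=C_3\log(2dA/\varepsilon)$. Take $\ell$ as in Lemma~\ref{lem:dom}, and let $m=\lceil\varepsilon/\ell^2\rceil$, $K=Jm$ and $\tau_k=1-k/K$.

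In \emph{stage} $k=1,\dots,K$ the schedule equals $\tau_k$. Every stage begins with a window of length $\ell$ and friction $1/\ell$. If $m$ divides $k$, the stage continues with a window of length $1$ and friction $1$. Then
\[
T=K\ell+J\le J(\varepsilon/\ell+2),\qquad m\ell^2\le2,\qquad\int_0^T\frac{\dd t}{\gamma(t)}=K\ell^2+J\le3J .
\]
Since $1/\ell\lesssim d^{1/4}\sqrt\Lambda$, the horizon is as claimed. Let $\mathbf P$ and $\mathbf S$ be the path laws with exact and estimated scores. We use two different auxiliary processes, one for the final error and one for the score error.

\emph{Step 1: the exact-score error.} Group the stages into $J$ blocks of $m$. During the short windows of a block, take $V^a=\hat V$ and let $\hat X-X^a$ be the sum of the jumps of $B$ made so far in that block. This requires the control $\nabla\Psi_{\tau_k}(X^a)-\nabla\Psi_{\tau_k}(\hat X)$. If $\lambda_j$ is the length of the path over block $j$, the cost is at most $m\ell^2\lambda_j^2\le2\lambda_j^2$. In the long window, Lemma~\ref{lem:catch} removes the discrepancy at cost $\lesssim\lambda_j^2$.

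By \eqref{eq:len}, $\sum_j\lambda_j^2\le A/J$. By (G) and Pinsker's inequality, the law of $X_T$ under $\mathbf P$ is within $\varepsilon/4$ of $\pi_0$ when $C_2$ is large.

\emph{Step 2: reduction to the accumulated score error.} Define
\[
\Xi=\int_0^T\frac{|s_{\tau(t)}+\nabla\Psi_{\tau(t)}|^2(X_t)}{\gamma(t)}\dd t,\qquad\rho=(\varepsilon/4)^2 .
\]
Let $\mathbf S'$ be the law of the process that uses the estimate until the running integral reaches $\rho$, and the exact score afterwards. By (G) and Pinsker's inequality, $\TV(\mathbf S',\mathbf P)\le\sqrt{\rho/8}$. Moreover, $\TV(\mathbf S,\mathbf S')\le\mathbf S'(\Xi\ge\rho)$. Hence
\begin{equation}\label{eq:stop}
\TV(\mathbf S,\mathbf P)\le\mathbf P(\Xi\ge\rho)+\varepsilon/4 .
\end{equation}

\emph{Step 3: the accumulated score error is small.} Let $w_k=W_2(\pi_{\tau_{k-1}},\pi_{\tau_k})$. By \eqref{eq:len}, $\sum_kw_k^2\le A/K$. Let $\mathbf R$ be the path law of the auxiliary process that catches up with the reference in every short window, by Lemma~\ref{lem:catch}, and uses no control in the long windows. Its cost in stage $k$ is $\lesssim w_k^2/\ell^2$. It enters stage $k$ with law exactly $\pi_{\tau_{k-1}}\otimes\Nc$.

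Let $\Xi_k$ be the contribution of stage $k$ to $\Xi$, and let $\phi_k=\min\{1,\Xi_k/\rho\}$. Then $\mathbf 1_{\{\Xi\ge\rho\}}\le\sum_k\phi_k$. By (H) and (G),
\[
\mathbf P(\Xi\ge\rho)\lesssim\sum_k\mathbf R(\phi_k)+\frac A{K\ell^2}.
\]
Let $g_k(x)\in[0,1]$ be the mean of $\phi_k$ when the uncontrolled exact-score dynamics starts stage $k$ from $\delta_x\otimes\Nc$. Apply (H) and (G) to stage $k$ alone, and then Lemma~\ref{lem:dom}:
\[
\mathbf R(\phi_k)\lesssim\pi_{\tau_{k-1}}(g_k)+\frac{w_k^2}{\ell^2}\lesssim\pi_{\tau_k}(g_k)+\frac{w_k^2}{\ell^2}+e^{-\Lambda}.
\]
The law $\pi_{\tau_k}\otimes\Nc$ is invariant throughout stage $k$, so $\pi_{\tau_k}(g_k)\le\frac{\eta^2}\rho\int_{\text{stage }k}\dd t/\gamma(t)$. Summing over $k$ and using $K\ell^2\ge J\varepsilon$, we obtain
\[
\mathbf P(\Xi\ge\rho)\lesssim\frac A{J\varepsilon}+Ke^{-\Lambda}+\frac{\eta^2J}{\varepsilon^2}.
\]
The first term is at most $\varepsilon/C_2$, and $K\lesssim J(d+\Lambda)$. Choose first $C_2$ large, then $C_3$ large, and then the constant in the bound on $\eta$ small. This gives $\mathbf P(\Xi\ge\rho)\le\varepsilon/2$. Step~1 and \eqref{eq:stop} finish the proof.
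\end{proof}

\subsection{Discretization}
\begin{proof}[Proof of Lemma~\ref{lem:disc}]
Consider a step of length $h$ with friction $\gamma$ and perturbation $f$. Put $q=e^{-\gamma h}$, $a=(1-q)/\gamma\le h$ and $b=(h-a)/\gamma\le h^2/2$. The step maps $z=(y,v)$ to $Gz+wf(y)+\xi$, where $\xi$ is an independent centered Gaussian and
\[
G=\begin{pmatrix}1-b&a\\-a&q\end{pmatrix},\qquad
w=\begin{pmatrix}b\\a\end{pmatrix},\qquad
\operatorname{Cov}\xi=\begin{pmatrix}2b-a^2&a(1-q)\\a(1-q)&1-q^2\end{pmatrix}.
\]
Multiplying out gives
\begin{equation}\label{eq:cov}
GG^\top+\operatorname{Cov}\xi=I+ww^\top .
\end{equation}
Thus the unperturbed chain is centered Gaussian with covariance $\Sigma\succeq I$ at every step, and $\sin(y/\ell)$ has mean zero under it. Remove the perturbations one at a time, starting with the earliest. It then suffices to show the following: for $h\le\ell/4$ and $z\sim\Nc(0,\Sigma)$, a perturbed and an unperturbed step differ by $O(h\ell)$ in total variation.

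If $\gamma h\ge1$, then (G) bounds their divergence by $h\ell^2/(4\gamma)\le h^2\ell^2$.

If $\gamma h<1$, then $\det G=q(1-b)+a^2\ge1/6$. The vector $\tilde w=G^{-1}w=(qb-a^2,a)^\top/\det G$ satisfies $|\tilde w_1|\le6h^2\le\frac12$ and $|\tilde w_2|\le6h$. The perturbed step is the unperturbed step applied to $z+\tilde wf(y)$. This map is a diffeomorphism with Jacobian determinant $1+\tilde w_1f'(y)$. By a change of variables and Gaussian integration by parts,
\[
\KL\big(\law(z+\tilde wf(y))\,\big|\law z\big)=\E\big[\tfrac12f^2\,\tilde w^\top\Sigma^{-1}\tilde w+\tilde w_1f'-\log(1+\tilde w_1f')\big]\lesssim h^2\ell^2+h^4\lesssim h^2\ell^2 .
\]
In both cases Pinsker's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
In the proof of Theorem~\ref{thm:lower}, use Lemma~\ref{lem:disc} in place of Lemma~\ref{lem:resp}, with $c_1$ small enough. Forces are evaluated only at grid times, so \eqref{eq:sup} can be replaced by a union bound in \eqref{eq:fixed} over $N+1\le2e^\Lambda$ times. The bound on $\bar X^0$ and the rest of the proof are unchanged.

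Now let $\gamma=2\sqrt2$ and $h_k=h$. If $N>e^\Lambda$, the lower bound on $N$ is immediate. Otherwise the first part gives $T\ge cAd^{1/4}/(\varepsilon\Lambda^{5/4})\ge1$. The scheme must also be accurate for the constant path $\pi_\tau=\Nc$ with exact scores. By \eqref{eq:cov}, each output coordinate then has variance $1+\sum_{j<N}(G^jw)_1^2$.

Let $G_0=\left(\begin{smallmatrix}0&1\\-1&-\gamma\end{smallmatrix}\right)$. For small $h$ and $jh\le1$, we have $(G^jw)_1=h(e^{jhG_0})_{12}+O(h^2)$. The sum is therefore $\gtrsim h$ when $h$ is below a constant $h_0$. For $h\ge h_0$, it is at least $b^2\gtrsim1$. By (T), accuracy $\varepsilon\le c$ forces $h\lesssim\varepsilon/\sqrt d$. The bound on $N=T/h$ follows.

For exact scores, hold each level $\tau=1-j/J$, $j=1,\dots,J$, for time one, and let $1/h$ be an integer. Use the control from the proof of Lemma~\ref{lem:catch}, with $\nabla\Psi(X^a_{t_k})$ in place of $\nabla\Psi(X^a_t)$. Within a step, $\E|\hat X_t-\hat X_{t_k}|^2\le dh^2$. The total cost is therefore $\lesssim A/J+Jdh^2$. Take $J\asymp A/\varepsilon^2$ and $h\asymp\varepsilon/\sqrt{Jd}$.
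\end{proof}

\section{Helper Results}
\begin{proof}[Proof of Lemma~\ref{lem:ripple}]
Since $\nu_\theta/\varphi\ge3/4$, differentiation gives $|F_\theta|\le\theta\ell/3$ and $|F_\theta'|\le\frac13+\frac19$. Also $\nu_\theta(\sin(\cdot/\ell))=\frac{\theta\ell^2}8(1-e^{-2/\ell^2})\ge\theta\ell^2/10$. The continuity equation holds with the field
\[
-\frac{\ell^2}{4\nu_\theta(y)}\int_{-\infty}^y\varphi(u)\sin(u/\ell)\dd u .
\]
For $y\le0$, integration by parts bounds the absolute value of the integral by $\ell\varphi(y)+\ell\int_{-\infty}^y\varphi'=2\ell\varphi(y)$. The integral is even in $y$, so this bound holds for all $y$. The field is therefore bounded by $\frac23\ell^3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:resp}]
Let $u_r(z)=\E[g(Y_t)\mid(Y_r,V_r)=z]$. It solves the backward Kolmogorov equation, has bounded derivatives in $z$, and satisfies $|u_r|\le\|g\|_\infty$. Let $Z^\circ=(Y^\circ,V^\circ)$ be the process with $f=0$. It has law $\Nc(0,I_2)$ at all times, for every friction. It\^o's formula for $u_r(Z_r^\circ)$ and Gaussian integration by parts in $v$ give
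\[
\E g(Y_t)-\varphi(g)=\int_0^t\E[f_r(Y_r^\circ)\,\partial_vu_r(Z_r^\circ)]\dd r=\int_0^t\E[f_r(Y_r^\circ)\,V_r^\circ\,u_r(Z_r^\circ)]\dd r .
\]
Finally, $\E|V_r^\circ|\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:catch}]
Let $\zeta$ be the cubic polynomial with $(\zeta,\dot\zeta)=(D^x,D^v)$ at $t_0$ and $(\zeta,\dot\zeta)=(0,0)$ at $t_0+H$. On the window, $|\zeta|+H|\dot\zeta|+H^2|\ddot\zeta|\lesssim|D^x|+H|D^v|$. The process
\[
X_t^a=\hat X_t-(B_t-B_{t_0})-\zeta_t,\qquad V_t^a=\hat V_t-\dot\zeta_t
\]
solves \eqref{eq:ud} with the control
\[
u_t=\nabla\Psi_{\tau(t)}(X_t^a)-\nabla\Psi_{\tau(t)}(\hat X_t)-\gamma\dot\zeta_t-\ddot\zeta_t .
\]
Thus $|u_t|\lesssim H^{-2}(|D^x|+H|D^v|)+|B_t-B_{t_0}|$. The claim follows because the integral of $1/\gamma$ over the window is at most $H^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fisher}]
The field $g=\nabla\tilde\Psi-\nabla\Psi$ is $4$-Lipschitz, and so is $g_\ell(x)=\E g(x+\ell\xi)$, where $\xi\sim\Nc$. We have $|g-g_\ell|\le4\ell\sqrt d$. The function $\operatorname{div}g_\ell(x)=\ell^{-1}\E[\xi\cdot g(x+\ell\xi)]$ is $(4\sqrt d/\ell)$-Lipschitz.

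Let $\Phi=g_\ell\cdot\nabla\tilde\Psi-\operatorname{div}g_\ell$. Integration by parts gives $\pi(\Phi)=\pi(g_\ell\cdot g)$, $\tilde\pi(\Phi)=0$ and $\tilde\pi(|\nabla\tilde\Psi|^2)\le2d$. For an optimal coupling $(X,\tilde X)$, it follows that
\begin{align*}
\pi(g_\ell\cdot g)&=\E\big[g_\ell(X)\cdot(\nabla\tilde\Psi(X)-\nabla\tilde\Psi(\tilde X))\big]+\E\big[(g_\ell(X)-g_\ell(\tilde X))\cdot\nabla\tilde\Psi(\tilde X)\big]\\
&\qquad-\E\big[\operatorname{div}g_\ell(X)-\operatorname{div}g_\ell(\tilde X)\big]\\
&\le2W\|g_\ell\|_{L^2(\pi)}+4W\sqrt{2d}+4W\sqrt d/\ell .
\end{align*}
Since $2g_\ell\cdot g=|g|^2+|g_\ell|^2-|g-g_\ell|^2$, Young's inequality yields
\[
\pi(|g|^2)\lesssim d\ell^2+W^2+W\sqrt d/\ell\lesssim d\ell^2+W^2/\ell^4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
We first show that convolution with $\Nc(0,\ell^2I)$ changes $\pi(g)$ by at most a constant factor and a small additive error. For $0<r\le\ell^2\le\frac14$, let $p_r=e^{-\Phi_r}$ be the density of $\pi*\Nc(0,rI)$. Then $\nabla^2\Phi_r(x)=I/r-\Gamma/r^2$, where $\Gamma$ is the covariance of the measure proportional to $e^{-\Psi(y)-|x-y|^2/(2r)}\dd y$. The Cram\'er--Rao and Brascamp--Lieb inequalities give $\frac r{1+2r}I\preceq\Gamma\preceq\frac r{1-2r}I$. Hence $\|\nabla^2\Phi_r\|\le4$. The heat equation reads
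\[
\partial_rp_r=G_rp_r,\qquad G_r=\tfrac12\big(|\nabla\Phi_r|^2-\Delta\Phi_r\big).
\]

For $|t|\le\frac18$, the map $x\mapsto x+t\nabla\Phi_r(x)$ is a diffeomorphism. Changing variables in $\int p_r=1$ and using the Hessian bound, we get
\[
p_r\Big(e^{-(t+2t^2)|\nabla\Phi_r|^2}\det(I+t\nabla^2\Phi_r)\Big)\le1 .
\]
Taking $t=-\frac18$ gives $p_r(e^{3|\nabla\Phi_r|^2/32})\le2^d$. By Jensen's inequality, $p_r(e^{2t^2|\nabla\Phi_r|^2})\le e^{16t^2d}$ for all $|t|\le\frac18$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, the same display also gives $p_r(e^{-2tG_r-2t^2|\nabla\Phi_r|^2})\le e^{16t^2d}$. By the Cauchy--Schwarz inequality,
\[
p_r(e^{tG_r})\le e^{16t^2d}\qquad\text{for }|t|\le\tfrac18 .
\]

Choose $t=\frac18\sqrt{\Lambda/(d+\Lambda)}$. Then $t/\ell^2=2\Lambda$ and $16t^2d\le\Lambda/4$. Using $x_+\le e^{tx}/t$, we find for both signs that
\[
p_r\big((\pm G_r-\ell^{-2})_+\big)\le t^{-1}e^{-7\Lambda/4}\le\ell^{-2}e^{-\Lambda}.
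\]
Since $0\le g\le1$, it follows that $|\partial_rp_r(g)|\le\ell^{-2}(p_r(g)+e^{-\Lambda})$. By Gr\"onwall's inequality, $\pi(g)+e^{-\Lambda}$ and $p_{\ell^2}(g)+e^{-\Lambda}$ agree up to a factor $e$. The same holds for $\tilde\pi$ and its convolution $\tilde p_{\ell^2}$.

Finally, joint convexity of the divergence gives $\KL(p_{\ell^2}|\tilde p_{\ell^2})\le W^2/(2\ell^2)$. By (H), $p_{\ell^2}(g)\le2\tilde p_{\ell^2}(g)+W^2/\ell^2$. Chaining the three comparisons proves the lemma.
\end{proof}

\end{document}
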